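\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\Eb}{\mathsf{E}}
\newcommand{\Qb}{\mathsf{Q}}
\newcommand{\Ec}{\mathcal{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On Recovering a Nonnegative Markov Process\\ from Its Quasistationary Mean Exit Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a nonnegative Markov process start from its quasistationary distribution below a level $A$, and let $\Gamma(A)=\Eb T_A^{\Qb_A}$ be the expected time until it exceeds $A$. Pollak and Tartakovsky gave conditions for $\Gamma$ to be increasing. We ask which increasing functions occur and whether $\Gamma$ determines the process. Consider diffusions with continuous coefficients, positive volatility, a reflecting (possibly sticky) or unattainable origin, and $\Gamma(0+)=0$. We show that, for each volatility, the map from the process to $\Gamma$ is a bijection onto the $C^2$ functions with $\Gamma'>0$ and $\Gamma(0+)=0$. Such a diffusion is also determined by $\Gamma$ and its scale function. For recursions $M_{n+1}=\varphi(M_n)\Lambda_{n+1}$ with a known noise law, satisfying conditions that allow lognormal noise, we show that $\Gamma$ determines $\varphi$ among positive, nondecreasing, locally Lipschitz functions on $[0,\infty)$.
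\end{abstract}

\section{Introduction}

A monitoring scheme typically raises an alarm when a nonnegative Markov statistic exceeds a threshold $A$. If the statistic starts from the quasistationary distribution $\Qb_A$, as in Pollak (1985), the time to a false alarm is geometric, or exponential in continuous time. Its law is then described by the single number
\[
\Gamma(A)=\Eb T_A^{\Qb_A}.
\]
Pollak and Tartakovsky (2010) studied this number as a function of $A$ and proved that it increases for a class of chains containing the EWMA, Shiryaev--Roberts and Cusum statistics.

This note concerns the converse. Is monotonicity the only restriction on $\Gamma$? Can two statistics driven by the same noise have the same $\Gamma$? For diffusions with continuous coefficients and $\Gamma(0+)=0$ we answer both questions. Once the volatility is fixed, every $C^2$ curve with $\Gamma'>0$ and $\Gamma(0+)=0$ comes from exactly one diffusion. For the recursions of Pollak and Tartakovsky we answer the second question, under conditions that include the Shiryaev--Roberts and Cusum statistics for a Gaussian mean shift. We do not characterize the possible curves in discrete time.

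With a fixed starting point and a diffusion, such questions are elementary: the mean passage time solves a differential equation from which the drift can be read off. See Keidar, Reuveni and Sokolov (2026) for that inverse problem. In our setting the initial law is unknown and moves with $A$, and the datum is a principal eigenvalue on a growing interval.

The closest earlier work is in scattering theory. Lassaut, Larsen, Sofianos and Wallet (2008) proved that any one line of zeros of the regular solution determines a radial Schr\"odinger potential, \emph{provided that the potential is constant near the origin}. They point out that their Volterra equation is singular at the origin, which prevents them from removing this assumption. They reconstruct only piecewise constant potentials. For the first line of zeros, which is the one corresponding to $\Gamma$, our uniqueness theorem removes the assumption (Example (IV)). Our existence theorem and stability bound appear to have no earlier counterpart. Related problems use other data: the nodes of eigenfunctions (Hald and McLaughlin, 1989), or the first eigenvalue as a function of the position and strength of a point interaction (Zhao, Qi and Chen, 2024).

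The main idea is to expand the Weyl function about its first pole. The remainder satisfies an evolution equation in $A$ whose coefficients involve only $\Gamma$ and the volatility. This evolution turns out to be a contraction in a Hardy space, strong enough to forget any initial condition at the origin.

\section{Results and Examples}

Let $\{M_t\}_{t\ge0}$ be a nonnegative diffusion with generator $\frac12\sigma^2(x)\partial_x^2+\mu(x)\partial_x$ on $(0,\infty)$. Put
\[
\rho=\frac2{\sigma^2},\qquad b=\frac{2\mu}{\sigma^2},\qquad
\theta(x)=\exp\int_1^x b(y)\,dy,\qquad S(x)=\int_1^x\frac{dy}{\theta(y)} .
\]
Thus $S$ is the scale function. The speed measure is $m(dx)=\kappa\,\delta_0(dx)+\rho(x)\theta(x)\,dx$ with $\kappa\ge0$, and we write $m(x)=m([0,x])$. Only the process up to $T_A=\inf\{t: M_t\ge A\}$, $A<\infty$, will matter. Assume that:
\begin{description}
\item{(C1)} $\mu$ and $\sigma$ are continuous on $(0,\infty)$, and $\sigma>0$.
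\item{(C2)} $m(x)<\infty$ for all $x$. If $S(0+)>-\infty$, the origin is reflecting, and it is called sticky when $\kappa>0$. If $S(0+)=-\infty$, the origin is unattainable and $\kappa=0$.
\item{(C3)} $K(A)=\sup_{0<x<A}m(x)[S(A)-S(x)]\to0$ as $A\to0$.
\end{description}

The Green operator of the process killed at $A$ is
\[
G_Ag(x)=\int_x^A\frac{dy}{\theta(y)}\int_{[0,y]}g\,dm .
\]
It is self-adjoint, positive and injective on $L^2([0,A],m)$. By the theorem of Kac and Krein (1958), see also Muckenhoupt (1972),
\begin{equation}\label{KK}
K(A)\le\|G_A\|\le4K(A).
\end{equation}
The kernel of $G_A-G_{A'}$ is bounded by $|S(A)-S(A')|$. Together with (C3) and \eqref{KK}, this shows that $G_A$ is compact and norm continuous in $A$. Denote its eigenvalues, which are simple, by $1/\lambda_k(A)$, where $\lambda_1<\lambda_2<\cdots$. Denote its orthonormal eigenfunctions by $\phi_k$, with $\phi_1>0$.

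By the eigenfunction expansion, the law of $M_t$ given $T_A>t$ converges to $\Qb_A(dx)\propto\phi_1(x)\,m(dx)$. When $M_0\sim\Qb_A$, the exit time is exponential with mean
\[
\Gamma(A)=1/\lambda_1(A)=\|G_A\|.
\]
In view of \eqref{KK}, condition (C3) just says that $\Gamma(0+)=0$. Objects belonging to a second process will carry a tilde.

\begin{theorem}\label{t1}
Consider diffusions satisfying {\rm(C1)--(C3)}.
\begin{enumerate}
\item[\rm(i)] $\Gamma$ belongs to $C^2(0,\infty)$, $\Gamma'>0$ and $\Gamma(0+)=0$.
\item[\rm(ii)] Let $\Gamma=\tilde\Gamma$ on $(0,\bar A]$. Suppose that on this interval either the volatilities agree or the scale functions agree up to an affine change. Then the two processes, killed at $\bar A$, have the same transition function.
\item[\rm(iii)] Let $\sigma$ be positive and continuous on $(0,\infty)$. Every function $\Gamma$ with the properties in {\rm(i)} comes from exactly one diffusion with volatility $\sigma$. Its origin is sticky if and only if
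\[
\int_0^1\frac{dA}{\sigma^2(A)\,\Gamma'(A)}<\infty .
\]
\item[\rm(iv)] If $\sigma=\tilde\sigma$ and $\Gamma=\tilde\Gamma$ on $[A_0,A]$, where $0<A_0<A$, then
\[
|\mu(A)-\tilde\mu(A)|\le21\,\sigma^2(A)\,\frac{\Gamma'(A)}{\Gamma(A)}
\left(\frac{\Gamma(A_0)}{\Gamma(A)-\Gamma(A_0)}\right)^{3/2}.
\]
\end{enumerate}
\end{theorem}

The constant in (iv) is absolute, and the two processes may be entirely different below $A_0$.

Condition (C3) cannot simply be dropped. Let $M=e^Y$, where $Y$ has generator $\partial_y^2+\alpha(y)\partial_y$ and $\alpha$ is smooth, nondecreasing and equal to $2$ on $(-\infty,0]$. The associated Schr\"odinger potential $\alpha'/2+\alpha^2/4$ is at least $1$, and equals $1$ on $(-\infty,0]$. Hence $\|G_A\|=1$ for every $A$ and every such $\alpha$.

In discrete time, let $M_{n+1}=\varphi(M_n)\Lambda_{n+1}$. Let $\Qb_A$ be the limiting law of $M_n$ given $M_0,\dots,M_n\le A$, and let $\Gamma(A)$ be the mean of $\min\{n\ge1:M_n>A\}$ when $M_0\sim\Qb_A$. Assume that:
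\begin{description}
\item{(D1)} The $\log\Lambda_n$ are iid with a positive $C^1$ density $f$. For some $\varepsilon,N>0$, we have $\varepsilon\le f'(y)/f(y)\le|y|^N$ for all sufficiently negative $y$.
\item{(D2)} $\varphi$ is positive, nondecreasing and locally Lipschitz on $[0,\infty)$.
\end{description}

\begin{theorem}\label{t2}
Let two recursions satisfy {\rm(D1)} and {\rm(D2)} with the same $f$. Then their quasistationary distributions exist, and $\Gamma=\tilde\Gamma$ on $(0,\bar A]$ implies $\varphi=\tilde\varphi$ on $[0,\bar A]$.
\end{theorem}

We give some examples before turning to the proofs. Here $B_t$ is a standard Brownian motion.

\medskip\noindent
(I) \emph{EWMA.} Let $M=e^Y$ with $dY_t=-\alpha Y_t\,dt+dB_t$, $\alpha>0$. Then $K(A)=O((\log A)^{-2})$ as $A\to0$, so Theorem~\ref{t1} applies, although the origin is a natural boundary. The discrete version $\varphi(t)=t^\alpha$ is not covered by Theorem~\ref{t2}.

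\medskip\noindent
(II) \emph{Shiryaev--Roberts.} For $dM_t=dt+\alpha M_t\,dB_t$ we have $K(A)=O(A^2)$, so no other admissible drift gives the same false alarm curve. By (iii), exactly one diffusion with this volatility is perfectly calibrated, in the sense that $\Gamma(A)=A$ for all $A$. In discrete time $\varphi(t)=1+t$ satisfies (D2), and the likelihood ratio of a Gaussian mean shift satisfies (D1).

\medskip\noindent
(III) \emph{Cusum.} Brownian motion with constant drift, reflected at zero, satisfies (C1)--(C3). In discrete time $\varphi(t)=\max(1,t)$ satisfies (D2).

\medskip\noindent
(IV) \emph{Lines of zeros.} Let $\ell>-1/2$, let $xV(x)$ be integrable on bounded intervals, and let $\psi_E(x)\sim x^{\ell+1}$ be the regular solution of
\[
\psi''+[E-V-\ell(\ell+1)x^{-2}]\psi=0.
\]
Let $E_1(A)$ be the least $E$ with $\psi_E(A)=0$. For $E_0<E_1(\bar A)$, take $\rho=1$ and $b=2\psi_{E_0}'/\psi_{E_0}$ on $(0,\bar A]$. Then $K(A)=O(A^2)$, and $\psi_{E_1(A)}/\psi_{E_0}$ is a positive eigenfunction of $G_A$. This gives $\Gamma(A)=1/(E_1(A)-E_0)$. By (ii), the function $E_1$ on $(0,\bar A]$ determines $b$, and hence $V$ almost everywhere on that interval.

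\medskip\noindent
(V) \emph{A fretted string.} Let a string under unit tension have a positive continuous density $\rho$ on $(0,\bar A]$, with $x\rho(x)$ integrable. Fix it at $0$ and press it at $A$. Dividing its modes by $x$ gives our eigenvalue problem with $b=2/x$, and $K(A)\le\int_0^Ax\rho(x)\,dx$. By the second case of (ii), the fundamental frequencies at all positions $A$ determine the density. In particular, only a uniform string has its pitch inversely proportional to its length.

\section{Proofs}

From now on the level is denoted by $x$, primes are derivatives in $x$, and we put $\lambda=\lambda_1=1/\Gamma$. Let $w_k(x)=\langle1,\phi_k\rangle^2/\theta(x)$, where the $\phi_k$ belong to $G_x$. Each $w_k$ is positive, because $\lambda_k\langle1,\phi_k\rangle=-\theta(x)\phi_k'(x)\ne0$. Define the Weyl function
\begin{equation}\label{W}
W(x,z)=z\sum_{k\ge1}\frac{w_k}{1-z/\lambda_k},\qquad\text{and note that}\qquad
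\sum_{k\ge1}w_k=\frac{m(x)}{\theta(x)} .
\end{equation}
Write $p_k=w_k\lambda_k^2$, $p=p_1$ and $y_k=\lambda_k-\lambda$. The $k$th term of $W$ is $p_k/(\lambda_k-z)-p_k/\lambda_k$. Therefore
\begin{equation}\label{exp}
W(x,\lambda-s)=\frac ps+c-ps\,\beta(x,s),\qquad
\beta(x,s)=\frac1p\sum_{k\ge2}\frac{p_k}{y_k(y_k+s)},
\end{equation}
where $c=c(x)=-p/\lambda+p\lambda\,\beta(x,\lambda)$, since $W(x,0)=0$.

\begin{lemma}\label{l1}
We have $\lambda\in C^2$, $-\lambda'=p$ and $\Gamma'=w_1$. The function $\beta$ is $C^1$ in $x$, and
\begin{align}
W'&=W^2-bW+\rho z,\label{ric}\\
b&=2c-\frac{p'}p=-\frac{\Gamma''}{\Gamma'}+2p\lambda\,\beta(x,\lambda),\label{drift}\\
\frac1p\,\partial_x\beta&=\partial_s\beta+3\,\frac{\beta(x,s)-\beta(x,0)}s-s\beta^2+\frac\rho{p^2}.\label{pde}
\end{align}
\end{lemma}

\begin{proof}
Take $A>x$ and let $u(\cdot,z)=(I-zG_A)^{-1}1$. For $z$ near some $\lambda_k(A)$, multiply $u$ by $\lambda_k(A)-z$. In either case $u$ is a nontrivial solution of $u''+bu'=-z\rho u$ that is analytic in $z$.

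On $[0,x]$ we have $(I-zG_x)u=u(x)\cdot1$, and $\theta(x)u'(x)=-z\int_{[0,x]}u\,dm$. Expanding in the eigenfunctions of $G_x$ gives $W=-u'/u$, and \eqref{ric} follows. Since $u$ and $u'$ never vanish together, the zeros of $u(x,\cdot)$ are the poles of $W(x,\cdot)$, and they are simple. The implicit function theorem gives $\lambda\in C^2$ and $-\lambda'=u'/\partial_zu$ at $z=\lambda$. This ratio is the coefficient of $1/(\lambda-z)$ in $W$, namely $p$. Hence $\Gamma'=p/\lambda^2=w_1$.

The left side of \eqref{exp} is $C^1$ in $x$ away from its poles. By Cauchy's formula on a circle about $s=0$, so are $c$ and $\beta$. The derivative in $x$ at fixed $z$ is $\partial_x-p\,\partial_s$ in the variables $(x,s)$. Substitute \eqref{exp} into \eqref{ric}. The terms in $s^{-2}$ cancel. The terms in $s^{-1}$ give $p'=p(2c-b)$, which is \eqref{drift} because $\Gamma''/\Gamma'=p'/p+2p/\lambda$. What remains is
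\[
c'-ps\,\partial_x\beta+p^2(\beta+s\,\partial_s\beta)=c^2-bc-2p^2\beta+p^2s^2\beta^2+\rho(\lambda-s).
\]
Subtracting the value at $s=0$ and dividing by $-p^2s$ yields \eqref{pde}.
\end{proof}

The drift does not appear in \eqref{pde}. The next lemma shows that this equation forgets its initial condition.

\begin{lemma}\label{l2}
Let $\Gamma=\tilde\Gamma$ on $[A_0,A]$, and suppose that one of the following holds on this interval:
\begin{enumerate}
\item[\rm(a)] $\rho=\tilde\rho$, in which case put $Z=\beta-\tilde\beta$;
\item[\rm(b)] $b=\tilde b$, in which case put $Z=\lambda(A)(\beta-\tilde\beta)/(\lambda(x)-s)$.
\end{enumerate}
Then, for $\Re s>0$,
\[
|Z(A,s)|^2\le\frac{432}{\Re s\;[\lambda(A_0)-\lambda(A)]^3}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the equation for $Z$.} Let $\Psi=s(\beta+\tilde\beta)$. We claim that
\begin{equation}\label{Z}
\frac1p\,\partial_xZ=\partial_sZ+3\,\frac{Z(x,s)-Z(x,0)}s-\Psi Z,
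\qquad \Re\Psi(x,i\omega)\ge|\omega\Im Z(x,i\omega)|
\end{equation}
for real $\omega$. The series in \eqref{exp} gives $\Re\Psi=|\omega|(|\Im\beta|+|\Im\tilde\beta|)$ at $s=i\omega$. In case (a), both claims now follow from \eqref{pde}.

In case (b), \eqref{drift} gives $\beta(x,\lambda)=\tilde\beta(x,\lambda)$. Hence $Z=\gamma-\tilde\gamma$, where
\begin{equation}\label{gam}
\gamma(x,s)=\lambda(A)\,\frac{\beta(x,s)-\beta(x,\lambda)}{\lambda-s}
=\frac1p\sum_{k\ge2}\frac{\lambda(A)}{\lambda_k}\,\frac{p_k}{y_k(y_k+s)} .
\end{equation}
Since $\lambda_k(x)\ge\lambda(A)$, we have $|\Im\gamma|\le|\Im\beta|$ on the imaginary axis. This proves the inequality in \eqref{Z}. Next, $p^{-1}\partial_x-\partial_s$ annihilates $\lambda(x)-s$, so subtracting the two copies of \eqref{pde} gives
\[
(\lambda-s)\Big\{\frac1p\,\partial_xZ-\partial_sZ-3\,\frac{Z-Z(x,0)}s+\Psi Z\Big\}
=-3Z(x,0)+\lambda(A)\,\frac{\rho-\tilde\rho}{p^2}.
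\]
The right side does not depend on $s$, and the left side vanishes at $s=\lambda$. Hence both vanish identically.

\smallskip
\emph{Step 2: decay.} Fix $A_1\in(A_0,A)$ and $\delta>0$ such that $y_2,\tilde y_2\ge4\delta$ on $[A_0,A]$. We show that
\begin{equation}\label{decay}
|Z(x,s)|\le\frac C{1+|s|},\qquad A_1\le x\le A,\quad\Re s\ge-2\delta .
\end{equation}
In case (b) this follows from \eqref{gam} and $\sum w_k=m/\theta$.

In case (a) we use the classical asymptotics (cf.\ Everitt, 1972)
\begin{equation}\label{asy}
W(x,z)\sim-\sqrt{-\rho(x)z}\qquad\text{as }|z|\to\infty\text{ with }\Re z\text{ bounded above},
\end{equation}
locally uniformly in $x$. Here is a proof under (C1). By \eqref{ric}, the positive function $v=-W(\cdot,-t)/\sqrt t$ satisfies $v'=\sqrt t(\rho-v^2)-bv$. Fix $x_0$ and a small $\eta>0$. On a fixed neighborhood of $x_0$ and for large $t$,
\[
v'\ge\sqrt t/C\ \text{ where }v^2\le\rho(x_0)-\eta,\qquad
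v'\le-\sqrt t\,v^2/C\ \text{ where }v^2\ge\rho(x_0)+\eta .
\]
Whatever its initial value, $v$ therefore enters the band between these levels within a distance $O(t^{-1/2})$, and stays there. So if $x_n\to x_0$ and $t_n\to\infty$, then $W(x_n,t_n\zeta)/\sqrt{t_n}\to-\sqrt{-\rho(x_0)\zeta}$ for $\zeta<0$. By \eqref{W}, $|W(x,t\zeta)|\le C|W(x,-t)|$ for $\zeta$ in compact subsets of $\mathbb C\setminus[0,\infty)$. Vitali's theorem now gives \eqref{asy}.

On $[A_0,A]$ the difference $\Delta=W-\tilde W$ satisfies
\[
\Delta'=(W+\tilde W-b)\Delta-(b-\tilde b)\tilde W .
\]
For large $|z|$ with $\Re z$ bounded above, \eqref{asy} shows that the coefficient of $\Delta$ has real part at most $-|z|^{1/2}/C$. The forcing term and $\Delta(A_0,z)$ are $O(|z|^{1/2})$. By variation of constants, $\Delta=O(1)$ on $[A_1,A]$. Since $Z=(c-\tilde c-\Delta)/(ps)$, we obtain \eqref{decay}.

\smallskip
\emph{Step 3: dissipation.} By \eqref{decay} and the Paley--Wiener theorem, $Z(x,s)=\int_0^\infty e^{-st}g(t)\,dt$ with $g=g_x$ real and $e^{\delta t}g\in L^2$. Put
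\[
h(\omega)=\int_0^\infty g(t)\sin\omega t\,dt=-\Im Z(x,i\omega),
\]
\[
\Ec(x)=\int_0^\infty g^2\,dt=\frac1{2\pi}\int_{-\infty}^\infty|Z(x,i\omega)|^2\,d\omega=\frac2\pi\int_0^\infty h^2\,d\omega .
\]
The function $\Ec$ is continuous by \eqref{decay}. At $s=i\omega$, \eqref{Z} gives
\[
\frac1{2p}\,\partial_x|Z|^2\le\Re\Big\{\bar Z\Big(\partial_sZ+3\,\frac{Z-Z(x,0)}s\Big)\Big\}-|\omega|\,|h|^3 .
\]
By \eqref{decay} and Cauchy's estimate, the right side is $O((1+\omega^2)^{-1})$ uniformly in $x$, so we may integrate in $x$ and $\omega$.

The functions $\partial_sZ$ and $(Z-Z(x,0))/s$ are the Laplace transforms of $-tg(t)$ and $-\int_t^\infty g$. Their inner products with $g$ are $-\int tg^2\,dt$ and $-\frac12(\int g\,dt)^2$, and both are nonpositive. Thus, for $A_1\le x_1<x_2\le A$,
\begin{equation}\label{diss}
\Ec(x_2)-\Ec(x_1)\le-2\int_{x_1}^{x_2}pJ\,dx,\qquad
J=\int_0^\infty tg^2\,dt+\frac1\pi\int_0^\infty\omega|h|^3\,d\omega .
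\end{equation}

We now bound $\Ec$ by a power of $J$, in the manner of Nash (1958). For $R>0$, H\"older's inequality gives
\[
\frac2\pi\int_R^\infty h^2\,d\omega\le\frac2\pi(\pi J)^{2/3}R^{-1/3}\le2J^{2/3}R^{-1/3}.
\]
Write $h=h_1+h_2$, splitting its defining integral at $t=1/R$. By the Cauchy--Schwarz inequality, $|h_1|\le\omega\int_0^{1/R}t|g|\,dt\le\omega\sqrt{J/2}/R$. Hence
\[
\frac2\pi\int_0^Rh_1^2\,d\omega\le\frac{RJ}{3\pi},\qquad
\frac2\pi\int_0^\infty h_2^2\,d\omega=\int_{1/R}^\infty g^2\,dt\le RJ .
\]
Since $(1+(3\pi)^{-1/2})^2<2$, it follows that $\Ec\le2RJ+2J^{2/3}R^{-1/3}$. Taking $R=J^{-1/4}$ gives $\Ec\le4J^{3/4}$; this is trivial if $J=0$.

By \eqref{diss}, $\Ec$ is nonincreasing and its upper right derivative is at most $-2p(\Ec/4)^{4/3}$. If $\Ec(A)>0$, then $\Ec^{-1/3}$ therefore grows at a rate of at least $\frac23\,4^{-4/3}p$ on $[A_1,A]$. Since $p=-\lambda'$,
\[
\Ec(A)\le864\,[\lambda(A_1)-\lambda(A)]^{-3}.
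\]
Let $A_1\downarrow A_0$ and use $|Z(A,s)|^2\le\Ec(A)/(2\Re s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Part (i) follows from Lemma~\ref{l1} and \eqref{KK}.

For (ii), fix $A\le\bar A$ and let $A_0\to0$ in Lemma~\ref{l2}. Since $\lambda(A_0)\to\infty$, we get $\beta=\tilde\beta$ for all levels in $(0,\bar A]$. Then $b=\tilde b$ by \eqref{drift}, $\rho=\tilde\rho$ by \eqref{pde}, and $W=\tilde W$ by \eqref{exp}. Since $m/\theta=\partial_zW(x,0)$, the Green operators coincide.

For (iv), formula \eqref{drift} and Lemma~\ref{l2}(a) give, at the level $A$,
\[
|\mu-\tilde\mu|=\sigma^2p\lambda\,|Z(A,\lambda)|
\le\sqrt{432}\;\sigma^2\,\frac p\lambda\left(\frac{\lambda}{\lambda(A_0)-\lambda}\right)^{3/2}.
\]
This is the claim, because $p/\lambda=\Gamma'/\Gamma$ and $\sqrt{432}<21$.

It remains to prove existence and the stickiness criterion in (iii). Here $\lambda=1/\Gamma$, $p=-\lambda'$ and $\rho$ are the prescribed functions.

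\smallskip
\emph{Step 1: the right curve with the wrong volatility.} Let $S_*=\pi\sqrt{\Gamma/8}$. The diffusion $S_*^{-1}(|B_t|)$ has continuous coefficients $\rho_*=2(S_*')^2$ and $b_*=-S_*''/S_*'$. Its curve is $8S_*^2/\pi^2=\Gamma$. Choose positive continuous functions $\rho_n$ equal to $\rho_*$ on $(0,1/(2n)]$ and to $\rho$ on $[1/n,\infty)$. We shall extend $b_*$ from $(0,1/(2n)]$ to a continuous $b_n$ such that the diffusion with coefficients $(\rho_n,b_n)$ has curve $\Gamma$.

\smallskip
\emph{Step 2: extension.} Suppose that such a coefficient $b$ has been found on $(0,a]$. Let $\mathcal B$ be the set of its continuous extensions to $[a,a+\delta]$ with $|b-b(a)|\le1$, equipped with the supremum norm. A subscript $b$ marks quantities computed from an extension.

Fix a closed disc $\mathcal U$ centered at $\lambda(a)$ that contains no other pole of $W(a,\cdot)$. For $z$ in a neighborhood of $\mathcal U$, solve $u''+bu'=-z\rho_nu$ with
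\[
u(a,z)=\lambda(a)-z,\qquad u'(a,z)=-(\lambda(a)-z)W(a,z).
\]
These data do not depend on the extension, and $W_b=-u'/u$. By Gronwall's inequality, $(u,u')$ stays within $O(\delta)$ of its value at $a$, and depends on $b\in\mathcal B$ with Lipschitz constant $O(\delta)$. For small $\delta$, Rouch\'e's theorem shows that $u(x,\cdot)$ has exactly one zero in $\mathcal U$. By continuity this zero is $\lambda_b(x)$. Thus
\[
\lambda_b=\frac1{2\pi i}\oint_{\partial\mathcal U}z\,\frac{\partial_zu}u\,dz,\qquad
c_b=\frac1{2\pi i}\oint_{\partial\mathcal U}\frac{W_b}{z-\lambda_b}\,dz .
\]
It follows that $c_b$ stays within $O(\delta)$ of $c(a)$, and depends on $b$ with Lipschitz constant $O(\delta)$.

By \eqref{drift}, $2c(a)-p'(a)/p(a)=b(a)$. So for small $\delta$ the map $b\mapsto2c_b-p'/p$ is a contraction of $\mathcal B$ into itself. At its fixed point, \eqref{drift} gives $p_b'/p_b=p'/p$. The values at $a$ agree, so $p_b=p$ and $\lambda_b=\lambda$.

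Now suppose that a maximal extension is defined only on $(0,a^*)$ with $a^*<\infty$. Equation \eqref{pde} at $s=0$ reads
\[
\frac d{dx}\beta(x,0)=4p\,\partial_s\beta(x,0)+\frac{\rho_n}p\le\frac{\rho_n}p .
\]
Hence $0\le\beta(x,\lambda)\le\beta(x,0)\le C$ on $[a,a^*)$. At $s=\lambda(x)$ the same equation reads
\[
\frac d{dx}\beta(x,\lambda(x))=3p\,\frac{\beta(x,\lambda)-\beta(x,0)}\lambda-p\lambda\,\beta(x,\lambda)^2+\frac{\rho_n}p ,
\]
and the right side is bounded. By \eqref{drift}, $b$ has a finite limit at $a^*$. It can therefore be extended further, a contradiction. So $b_n$ exists on $(0,\infty)$.

\smallskip
\emph{Step 3: the limit.} Mark the quantities belonging to $(\rho_n,b_n)$ by the subscript $n$. For $n,n'\ge j$, Lemma~\ref{l2}(a) applies to these two diffusions with $A_0=1/j$. Since $\lambda(1/j)\to\infty$, the functions $\beta_n$ converge locally uniformly on $\{x>0,\ \Re s>0\}$.

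By \eqref{drift}, $b_n$ converges locally uniformly to a continuous $b$, which defines $\theta$ and $S$. By \eqref{exp}, $W_n$ converges locally uniformly on $\{x>0,\ \Re z<\lambda(x)\}$ to a function $W_\infty$ that is analytic in $z$. For $z<0$ this limit solves \eqref{ric} with the coefficients $b$ and $\rho$.

The numbers $m_n(x)=\theta_n(x)\,\partial_zW_n(x,0)$ converge to some $m(x)\ge0$, and $m(x)-m(y)=\int_y^x\rho\theta$. Put $\kappa=m(0+)$. Passing to the limit in \eqref{KK} gives $K\le\Gamma$. Hence (C3) holds, and $\kappa>0$ forces $S(0+)>-\infty$. Thus $(\rho,b,\kappa)$ defines a diffusion satisfying (C1)--(C3). Let $W$ be its Weyl function.

Fix $z<0$. By \eqref{W},
\[
\frac{m_n(x)}{1-z\Gamma(x)}\le\frac{\theta_n(x)W_n(x,z)}z\le m_n(x).
\]
Letting $n\to\infty$ and then $x\to0$ shows that $\theta W_\infty/z\to\kappa$. The corresponding bound for the new diffusion shows that $\theta W/z\to\kappa$ too. So $\Delta=\theta(W-W_\infty)$ tends to $0$ at the origin. By \eqref{ric}, $\Delta'=(W+W_\infty)\Delta$, and $W+W_\infty\le0$. Therefore $|\Delta|$ is nonincreasing, and $\Delta=0$.

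By analytic continuation, $W(x,\cdot)$ has no pole to the left of $\lambda(x)$. For $0<z<\lambda(x)$, the first term of \eqref{W} gives $W=W_\infty\ge z\Gamma'(x)/(1-z/\lambda(x))$. Hence the first pole of $W(x,\cdot)$ is $\lambda(x)$, and the diffusion has curve $\Gamma$.

\smallskip
\emph{Step 4: the origin.} Since $\Gamma'=w_1\le m/\theta$, we have $(\log m)'=\rho\theta/m\le\rho/\Gamma'$. So $\int_0^1\rho/\Gamma'<\infty$ implies $\kappa>0$.

Conversely, let $\kappa>0$. As $\phi_1$ is decreasing, $1\le\phi_1(0)\langle1,\phi_1\rangle$. Also $\langle1,\phi_1\rangle\ge\kappa\phi_1(0)$. Thus $\theta\Gamma'=\langle1,\phi_1\rangle^2\ge\kappa$, and $\int_0^1\rho/\Gamma'\le m(1)/\kappa<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Let $\bar a=\log\bar A$ and $a=\log A\le\bar a$. For $y\in[-\infty,\bar a]$, put $\psi(y)=\log\varphi(e^y)$, and define $\tilde\psi$ likewise. Both functions take values in a compact interval $U$, and their derivatives lie between $0$ and $Ce^y$ almost everywhere. Below, $F$ is the distribution function of $f$, and constants do not depend on $a$.

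The operator $Pg(y)=\int_{-\infty}^af(v-\psi(y))g(v)\,dv$ is compact and strongly positive on $C[-\infty,a]$. By the theorem of Krein and Rutman (1948), its spectral radius $r$ is a simple, strictly dominant eigenvalue, with a positive eigenfunction and a positive eigenmeasure. The normalized eigenmeasure is thus the quasistationary distribution of $\log M_n$, and $\Gamma(A)=1/(1-r)$. Its density satisfies
\begin{equation}\label{q}
r\,q(y)=\int_{-\infty}^af(y-\psi(v))\,q(v)\,dv .
\end{equation}

By assumption, $\tilde P$ has the same spectral radius. Let $h$ be its eigenfunction, with $h(-\infty)=1$. It is nonincreasing, because $\tilde P$ preserves the nonnegative nonincreasing functions. Hence $h(v)=\nu([v,a])$ for a probability measure $\nu$ with an atom of size $h(a)$ at $a$. Put
\[
H(u)=\int F(v-u)\,\nu(dv),\qquad \eta(u)=-H'(u)=\int f(v-u)\,\nu(dv).
\]
Then $Ph=H\circ\psi$ and $\tilde Ph=H\circ\tilde\psi$. Both have integral $r\int qh$ against $q$. We obtain a discrete analogue of the Wronskian identity used by Lassaut et al.\ (2008):
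\begin{equation}\label{vol}
\int_{-\infty}^ak_a(\psi-\tilde\psi)\,dy=0,\qquad
k_a(y)=q(y)\int_0^1\eta\big(t\psi(y)+(1-t)\tilde\psi(y)\big)\,dt .
\end{equation}
We shall find one weight $w$ such that $k_a/w$ is increasing for every $a$.

By (D1), $(1+|v|)^Nf(v)$ is increasing for very negative $v$. Therefore
\begin{equation}\label{f}
f(v)\le Cf(v'),\qquad|f'(v)|\le C(1+|v'|)^Nf(v')\qquad\text{for }v\le v'\le\bar a-\min U .
\end{equation}
Let $u_0=\tilde\psi(-\infty)$. For $y\le a$, \eqref{f} gives
\[
r(1-h(y))=H(u_0)-H(\tilde\psi(y))\le Ce^yf(a-u_0).
\]
On the interval $[a-\tilde\psi(a)-(1+|a|)^{-N},\,a-u_0]$, the oscillation of $\log f$ is at most $C$. Indeed, the length of this interval is at most $Ce^a+(1+|a|)^{-N}$, and $|f'/f|\le C(1+|a|)^N$ on it. Consequently
\[
r\ge\min\tilde P1=F(a-\tilde\psi(a))\ge C^{-1}(1+|a|)^{-N}f(a-u_0).
\]
Since $1+|a|\le C(1+|y|)$ for $y\le a\le\bar a$, we get $1-h(y)\le Ce^y(1+|y|)^N$.

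So there is a $y_0$, independent of $a$, such that $h(y)\ge\frac12$ for $y\le\min(a,y_0)$. If $a>y_0$, then $h(a)\ge\tilde Ph(a)\ge\frac12F(y_0-\max U)$. In all cases $h(a)\ge1/C$, and hence $\eta(u)\ge f(a-u)/C$. By \eqref{f}, $|\eta'/\eta|\le C(1+|a|)^N$ on $U$. Combining this with \eqref{q}, we find that for almost every $y\le a$,
\[
(\log k_a)'(y)\ge\chi(y):=\min_{u\in U}\frac{f'(y-u)}{f(y-u)}-Ce^y(1+|y|)^N .
\]

The function $\chi$ is continuous and does not depend on $a$, and $\liminf_{y\to-\infty}\chi(y)\ge\varepsilon$. Hence $w(y)=\exp\int_{\bar a}^y(\chi-\varepsilon/2)$ is integrable on $(-\infty,\bar a]$. Moreover, $k_a/w$ increases strictly from $0$ on $(-\infty,a]$. Put $I(y)=\int_{-\infty}^yw(\psi-\tilde\psi)$. Integrating \eqref{vol} by parts gives
\[
I(a)=\frac{w(a)}{k_a(a)}\int_{-\infty}^aI\;d\Big(\frac{k_a}w\Big).
\]
Thus $I(a)$ is an average of $I$ under a probability measure with full support in $(-\infty,a]$. If $I\not\equiv0$, choose $a$ to maximize $|I|$ on $(-\infty,\bar a]$. Since $I(-\infty)=0$, the average is strictly smaller than $|I(a)|$ in absolute value, a contradiction. Hence $I\equiv0$ and $\psi=\tilde\psi$.
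\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Everitt, W. N. (1972). On a property of the $m$-coefficient of a second-order linear differential equation. \emph{J. London Math. Soc.} (2) \textbf{4}, 443--457.

Hald, O. H. and McLaughlin, J. R. (1989). Solutions of inverse nodal problems. \emph{Inverse Problems} \textbf{5}, 307--347.

Kac, I. S. and Krein, M. G. (1958). Criteria for the discreteness of the spectrum of a singular string. \emph{Izv. Vyssh. Uchebn. Zaved. Mat.}, no.~2, 136--153.

Keidar, T. D., Reuveni, S. and Sokolov, I. M. (2026). The inverse mean first-passage time problem. arXiv:2611.03831.

Krein, M. G. and Rutman, M. A. (1948). Linear operators leaving invariant a cone in a Banach space. \emph{Uspekhi Mat. Nauk} \textbf{3}(1), 3--95.

Lassaut, M., Larsen, S. Y., Sofianos, S. A. and Wallet, J. C. (2008). Construction of potentials using mixed scattering data. \emph{Inverse Problems} \textbf{24}; arXiv:0710.3524.

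Muckenhoupt, B. (1972). Hardy's inequality with weights. \emph{Studia Math.} \textbf{44}, 31--38.

Nash, J. (1958). Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.} \textbf{80}, 931--954.

Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} \textbf{13}, 206--227.

Pollak, M. and Tartakovsky, A. G. (2010). On the expectation of the first exit time of a nonnegative Markov process started at a quasistationary distribution. arXiv preprint, June 2010.

Zhao, M., Qi, J. and Chen, X. (2024). A new approach to inverse Sturm--Liouville problems based on point interaction. arXiv:2407.17223.

\endgroup
\end{document}
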